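# A Size-Independent Linear Convergence Theorem for Generalized Absolute Value Equations under the $H_+$-Matrix Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton-based AOR method for $Ax-B|x|=b$ is known to converge, for suitable parameters, when $A$ has a positive diagonal and $\langle A\rangle-|B|$ is an $M$-matrix. Its number of steps is unbounded on this class. Under the same hypothesis, we construct an iteration whose error satisfies
$$|x^{(k)}-x^*|\le 0.995^k(\langle A\rangle-|B|)^{-1}f$$
componentwise, where $f\ge|b|$ is a prescribed positive vector. Each step solves seven linear systems of order $2n$, with at most twice as many nonzero entries as $A$ and $B$ together. Hence, in exact arithmetic, $O(\log(1/\varepsilon))$ sparse linear systems reduce the standard a priori bound on the solution by a factor $\varepsilon$. The implied constant is absolute: it does not depend on the dimension, the sign patterns or the distance of $\langle A\rangle-|B|$ from singularity.

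**Keywords:** generalized absolute value equation; $H_+$-matrix; size-independent convergence; enclosure method; linear complementarity problem

## 1. Introduction

This paper concerns the generalized absolute value equation (GAVE)
$$Ax-B|x|=b,\tag{1}$$
with $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|=(|x_1|,\dots,|x_n|)^T$. The equation goes back to Rohn [1]. It includes the absolute value equation with $B=I$ [2] and the modulus form of the linear complementarity problem (LCP) [3,4].

Write $A=D_A-L-U$, with $D_A$ diagonal and $L$, $U$ strictly lower and upper triangular. The Newton-based AOR (NAOR) method of Zhou, Wu and Li [5] is
$$x^{(k+1)}=x^{(k)}-\Big(\Omega+\tfrac1\alpha(D_A-\beta L)\Big)^{-1}\big(Ax^{(k)}-B|x^{(k)}|-b\big).\tag{2}$$
Chen, Peng and Yu [6] enlarged its convergence region for positive diagonal $\Omega$, under the hypothesis
$$a_{ii}>0\quad(1\le i\le n),\qquad \rho:=\rho\big(D_A^{-1}(|L|+|U|+|B|)\big)<1.\tag{3}$$
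In their experiments the iteration counts hardly changed with $n$, and they left a theory of such behavior open. We ask whether (3) alone permits a convergence rate that is the same for all problems.

The existing bounds do not give such a rate.

- The NAOR method and the Picard iteration [7] may need $n/2$ steps before the maximum error decreases (Example 1 below).
- The generalized Newton method [8] terminates in at most $n+1$ steps if $\|A^{-1}B\|_\infty<1/2$ [9], but it can cycle when $\|A^{-1}B\|_\infty<1$; see [10].
- For $\|A^{-1}B\|_\infty\le r<1$, Chen and Xia [10] bound the number of Gauss–Southwell sign flips by $n\,2^{1+4r/(1-r)^2}$.
- Interior point bounds contain a power of $n$, both for sufficient LCPs [11] and for symmetric $M$-matrices [12].

A nearly linear time algorithm is known for the special case of nonnegatively constrained graph Laplacian problems [13].

We answer the question affirmatively with a method that has the following properties:

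(i) It applies to every GAVE satisfying (3), with no symmetry or further sign condition, and it has no parameter to tune.

(ii) Relative to the standard a priori bound, its error after $k$ steps is at most $0.995^k$ in every component.

(iii) Each step costs a fixed number of sparse linear solves.

We know of no earlier bound on the number of linear solves for the whole class (3) that is independent of both $n$ and $\rho$.

Section 2 collects notation and auxiliary results. Section 3 states the method and proves the convergence theorem. Section 4 contains examples, and Section 5 concludes.

## 2. Preliminaries

Inequalities, absolute values, products, quotients and powers of vectors are componentwise. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The vector of ones is $\mathbf 1$, and $\operatorname{nnz}(X)$ is the number of nonzero entries of $X$.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A $Z$-matrix has nonpositive off-diagonal entries. An $M$-matrix is a nonsingular $Z$-matrix with a nonnegative inverse. If $\langle A\rangle$ is an $M$-matrix and $A$ has a positive diagonal, then $A$ is an $H_+$-matrix.

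**Lemma 1** ([14,15])**.**

*(i) A $Z$-matrix $K$ is an $M$-matrix if and only if $Kv>0$ for some $v>0$.*

*(ii) If $D$ is a positive diagonal matrix and $N\ge0$, then $D-N$ is an $M$-matrix if and only if $\rho(D^{-1}N)<1$.*

*(iii) If $K$ is an $M$-matrix, then so are its principal submatrices and all $Z$-matrices $K_1\ge K$.*

*(iv) An $H_+$-matrix $A$ is nonsingular, and $|A^{-1}|\le\langle A\rangle^{-1}$.*

Thus (3) says that $A$ has a positive diagonal and $\langle A\rangle-|B|$ is an $M$-matrix. In particular, $A$ is an $H_+$-matrix.

Part (iii) gives the *comparison principle*: if $K$ is an $M$-matrix, $\zeta\le\xi$ on an index set $F$, and $K\zeta\le K\xi$ outside $F$, then $\zeta\le\xi$.

The next lemma supplies the inner part of the method. The least-element argument in its proof is classical [3].

**Lemma 2.** *Let $K\in\mathbb R^{N\times N}$ be an $M$-matrix with $K\mathbf 1\ge0$, let $r\in\mathbb R^N$, and let $Z\subseteq\{1,\dots,N\}$. By solving six linear systems of the form*
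$$\xi=0\ \text{ on }F,\qquad (K+\Delta)\xi=s\ \text{ outside }F,\tag{4}$$
*with diagonal $\Delta\ge0$, one obtains $\theta\in[0,1]^N$ such that $\theta=1$ on $Z$ and $g:=r-K\theta$ satisfies*
$$g\le\theta\,r_+,\qquad g_i\ge0\ \text{ whenever }i\notin Z\text{ and }\theta_i>\tfrac14.\tag{5}$$

**Proof.** Put $\widetilde K=K+\operatorname{diag}(r_+)$ and $s(\theta)=\widetilde K\theta-r$, so that $g=\theta r_+-s(\theta)$. Let
$$\mathcal F=\{\theta\in[0,1]^N:\ \theta=1\text{ on }Z,\ s(\theta)\ge0\}.$$
It suffices to find $\theta\in\mathcal F$ with $s_i(\theta)=0$ whenever $i\notin Z$ and $\theta_i>1/4$.

The set $\mathcal F$ is compact. It contains $\mathbf 1$, because $s(\mathbf 1)=K\mathbf 1+r_-$. Since $\widetilde K$ is a $Z$-matrix, $\mathcal F$ is closed under componentwise minima, so it has a least element $\theta^*$. If $i\notin Z$ and $\theta_i^*>0$, then $s_i(\theta^*)=0$, since otherwise $\theta^*_i$ could be decreased.

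Suppose that $\theta\in\mathcal F$ and $\eta:=\theta-\theta^*\le R\mathbf 1$, where $R>0$. Set $s=s(\theta)$ and $F=Z\cup\{i:\theta_i<R/2\}$, and solve
$$\xi=0\ \text{ on }F,\qquad \widetilde K\xi+\frac2R\,s\,\xi=s\ \text{ outside }F.\tag{6}$$
The comparison principle gives $0\le\xi\le(R/2)\mathbf 1$, and hence $0\le\theta-\xi\le\mathbf 1$. Outside $F$ we have $s(\theta-\xi)=2s\xi/R\ge0$. On $F$ we have $\widetilde K\xi\le0$, so $s(\theta-\xi)\ge s$. Therefore $\theta-\xi\in\mathcal F$.

Now let $\zeta=\eta/2-(R/4)\mathbf 1$. Then $\zeta\le0$ on $F$ and $\zeta\le(R/4)\mathbf 1$. Since $\widetilde K\eta\le s$ and $\widetilde K\mathbf 1\ge0$, we get
$$\widetilde K\zeta+\frac2R\,s\,\zeta\le\frac s2+\frac s2=s.$$
Hence $\zeta\le\xi$, and
$$\theta-\xi-\theta^*\le\eta-\zeta\le\tfrac34R\,\mathbf 1.$$

Start from $\theta=\mathbf 1$ and $R=1$, and perform the update $(\theta,R)\leftarrow(\theta-\xi,3R/4)$ five times. The result is $\theta\in\mathcal F$ with $\eta=\theta-\theta^*\le(3/4)^5\mathbf 1<\frac14\mathbf 1$.

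Finally, set $F=Z\cup\{i:\theta_i\le1/4\}$ and solve
$$\xi=0\ \text{ on }F,\qquad\widetilde K\xi=s(\theta)\ \text{ outside }F.$$
Outside $F$ we have $\theta^*>0$, so $\widetilde K\eta=s(\theta)$ there. Comparison gives $0\le\xi\le\eta$. The vector $s(\theta-\xi)$ vanishes outside $F$ and, as before, is nonnegative on $F$. On $F\setminus Z$ the components of $\theta-\xi$ are at most $1/4$. Thus $\theta-\xi$ is the required vector. □

We also use the standard doubling of a signed linear system; see, for example, [16]. A vector of $\mathbb R^{2n}$ is written $z=(z',z'')$, and its indices are denoted by $i'$ and $i''$ for $1\le i\le n$. For $X,Y\in\mathbb R^{n\times n}$ let
$$[X,Y]=\frac12\begin{pmatrix}Y+X&Y-X\\Y-X&Y+X\end{pmatrix}.$$
This matrix maps $(a,-a)$ to $(Xa,-Xa)$ and $(a,a)$ to $(Ya,Ya)$. Consequently $[X_1,Y_1][X_2,Y_2]=[X_1X_2,Y_1Y_2]$. Moreover, $[X,Y]\ge0$ if $|X|\le Y$.

## 3. Size-Independent Convergence Theorem

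Assume (3). Fix a vector $f>0$ with $f\ge|b|$, and put
$$v=(\langle A\rangle-|B|)^{-1}f>0.$$
Replace $A$, $B$ and $x$ by $A\operatorname{diag}(v)$, $B\operatorname{diag}(v)$ and $x/v$. This preserves (1) and (3) and makes $v=\mathbf 1$. We describe the method in these scaled variables. Its iterates are multiplied by $v$ to return to the original ones.

Define
$$S=A^{-1}B,\qquad c=A^{-1}b,\qquad P=\langle A\rangle^{-1}|B|,\qquad e=\langle A\rangle^{-1}f.$$
The matrices $S$ and $P$ are never formed. By Lemma 1,
$$|S|\le P,\qquad|c|\le e,\qquad e>0,\qquad P\mathbf 1+e=\mathbf 1.\tag{7}$$
Hence $x\mapsto S|x|+c$ is a contraction in the maximum norm that maps $[-1,1]^n$ into itself. So (1) has a unique solution $x^*$, and $|x^*|\le\mathbf 1$. In the original variables this is the a priori bound $|x^*|\le v$. The vector $y^*=|x^*|$ is the unique fixed point of the contraction $y\mapsto|Sy+c|$.

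The method maintains lower and upper bounds for $y^*$. Throughout, $h=1/32$. A pair $(\ell,u)$ is *admissible* if
$$w:=u-\ell>0,\qquad\ell\le y^*\le u,\qquad\ell\ge-2hw.\tag{8}$$
With such a pair we associate
$$y=\tfrac12(u+\ell),\quad x=Sy+c,\quad d=Pw,\quad p=\tfrac12d+|x|,\quad q=\tfrac12d-|x|.\tag{9}$$
Let $\sigma_i=1$ if $x_i\ge0$, and $\sigma_i=-1$ otherwise. Since $x-x^*=S(y-y^*)$, we have
$$|x-x^*|\le\tfrac12d,\qquad y^*\le p,\qquad-\sigma x^*\le q.\tag{10}$$

The *defect* of the pair, and its positive and negative totals, are
$$\lambda=(u-p,\,-\ell-q),\qquad m=\lambda'_++\lambda''_+,\qquad\mu=\lambda'_-+\lambda''_-.$$
They satisfy
$$m-\mu=w-d.\tag{11}$$

Let $\Pi$ be the permutation matrix that exchanges $i'$ and $i''$ whenever $\sigma_i=-1$, and put $Q=\Pi[S,P]$. Then $Q\ge0$, $\|Q\|_\infty<1$ and $Q(w,w)=(d,d)$. With $z=(u,-\ell)=\frac12(w,w)+(y,-y)$, we obtain
$$\lambda=z-Qz-(\sigma c,-\sigma c).\tag{12}$$

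**Method 1** (The inflated enclosure method)**.** Put $\nu=\frac12(P\mathbf 1-|S\mathbf 1|)$, solve
$$\big(\langle A\rangle-|B|\operatorname{diag}(\mathbf 1-\nu)\big)\psi=f,\tag{13}$$
and start from $\ell=0$, $u=\sqrt{(\mathbf 1-\nu)\psi}$. For $k=0,1,2,\dots$, do the following.

(a) Compute the quantities (9), and set $x^{(k)}=x$.

(b) Put
$$E=\{i:q_i>u_i-hw_i\},\qquad Z=\{i'':\ell_i\le-hw_i\}.$$
Let $W=\operatorname{diag}(w,w)$ and $\Gamma=\operatorname{diag}(\gamma',\gamma'')$, where
$$\gamma_i''=\frac{w_i}{\max(w_i,d_i)},\qquad\gamma_i'=\begin{cases}0,&i\in E,\\\gamma_i'',&i\notin E.\end{cases}$$

(c) Compute $\theta\in[0,1]^{2n}$ by the procedure of Lemma 2, with the set $Z$ and
$$K=h(I-\Gamma Q)W,\qquad r=\lambda+\tfrac h4(w-d,\,w-d).$$

(d) Replace $(\ell,u)$ by
$$\bar\ell=\ell+h\big(\theta''-\tfrac14\mathbf 1\big)w,\qquad\bar u=u-h\big(\theta'-\tfrac14\mathbf 1\big)w.\tag{14}$$

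Lemma 2 applies in (c). Indeed, $\Gamma Q\ge0$ and $\|\Gamma Q\|_\infty<1$, so $K$ is an $M$-matrix. Also, $K\mathbf 1=h(w-\gamma'd,\,w-\gamma''d)\ge0$.

**Theorem 1.** *Let $A,B\in\mathbb R^{n\times n}$ satisfy (3), let $b\in\mathbb R^n$, and let $f\ge|b|$ be positive. Then the following statements hold for Method 1 in exact arithmetic.*

*(i) In the original variables, for every $k\ge0$,*
$$|x^{(k)}-x^*|\le0.995^k\,(\langle A\rangle-|B|)^{-1}f.\tag{15}$$

*(ii) The vector $x^{(k)}$ is obtained by solving $7k+5$ linear systems. Each coefficient matrix is an $H_+$-matrix of order at most $2n$ with at most $2(\operatorname{nnz}(A)+\operatorname{nnz}(B))$ nonzero entries. The remaining work is $O(\operatorname{nnz}(A)+\operatorname{nnz}(B))$ operations per step, together with $n$ square roots at the start.*

**Proof.** We work in the scaled variables. Let $G=(I-P)^{-1}\ge0$, so that $Ge=\mathbf 1$ by (7). For an admissible pair, define the vector
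$$\Phi=G\,(m\,w^{31}).$$
The row sums of $P$ are at most one, so Jensen's inequality gives $d^{32}\le P(w^{32})$. By convexity and (11),
$$(I-P)(w^{32})\le w^{32}-d^{32}\le32\,w^{31}(m-\mu).$$
Applying $G$ yields
$$\tfrac1{32}w^{32}+G(\mu\,w^{31})\le\Phi.\tag{16}$$
We show that all pairs generated by the method are admissible, that $\Phi$ is initially bounded by an absolute constant, and that each step multiplies $\Phi$ by at most $5/6$.

**Step 1: The initial pair is admissible, and $\Phi\le\frac{13}2\mathbf 1$.**

Let $S_1=(P+S)/2$ and $S_2=(P-S)/2$. These matrices are nonnegative, and $\nu=\min(S_1\mathbf 1,S_2\mathbf 1)\in[0,\frac12]^n$. The matrix in (13) is therefore an $M$-matrix, and it maps $\mathbf 1$ to a vector that is at least $f$. Thus $0<\psi\le\mathbf 1$. For the initial pair we have $w=u>0$ and
$$w^2=(\mathbf 1-\nu)\psi,\qquad\psi=P(w^2)+e.\tag{17}$$
For $j=1,2$, the Cauchy–Schwarz inequality and (7) give
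$$(S_jw+e)^2\le(S_j\mathbf 1+e)\big(S_j(w^2)+e\big)\le(\mathbf 1-\nu)\psi=w^2.$$
If $0\le a\le w$, it follows that $|Sa+c|\le\max(S_1w,S_2w)+e\le w$. The contraction $a\mapsto|Sa+c|$ thus maps $[0,w]$ into itself. Hence $0\le y^*\le w$, and the pair is admissible.

To estimate $\Phi$, put $H=\sqrt\psi$ and $\chi=Pw+e$. Then $w\le H\le\mathbf 1$, and $0<\chi\le H$ by Cauchy–Schwarz. By (7) and (17),
$$\sum_tP_{it}(w_t-H_i)^2+e_i(1-H_i)^2=2H_i(H_i-\chi_i).$$
Fix $i$, and choose $j$ with $(S_j\mathbf 1)_i=\nu_i$. Multiply the elementary inequality
$$w_t\le\tfrac32H_i+\frac{(w_t-H_i)^2}{2H_i}$$
by $(S_j)_{it}$ and sum over $t$. This gives
$$\min(S_1w,S_2w)\le\tfrac32\nu H+(H-\chi).$$

For the initial pair, $p$ and $q$ are the componentwise maximum and minimum of $S_1w+c$ and $S_2w-c$. Consequently
$$Pw-\min(S_1w,S_2w)-e\le p\le w,\qquad q\ge-e,$$
and hence
$$m\le w-p+e\le2(H-\chi)+\tfrac32\nu H+3e.$$
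Since $w^{31}\le H^2\le\mathbf 1$, we obtain
$$m\,w^{31}\le2H^2(H-\chi)+\tfrac32\nu\psi+3e.\tag{18}$$

By (17), $\nu\psi=e-(I-P)(w^2)$, so $G(\nu\psi)\le\mathbf 1$. Another application of Cauchy–Schwarz gives
$$P(w^3)+e\ge\frac{H^4}{\chi}\ge H^3+H^2(H-\chi)\ge w^3+H^2(H-\chi).$$
Thus $H^2(H-\chi)\le e-(I-P)(w^3)$, and so $G\big(H^2(H-\chi)\big)\le\mathbf 1$. Applying $G$ to (18) proves $\Phi\le\frac{13}2\mathbf 1$.

**Step 2: The update (14) preserves admissibility.**

Bars denote quantities of the new pair. We have
$$\bar w=\big((1+\tfrac h2)\mathbf 1-h\theta'-h\theta''\big)w\ge\big(1-\tfrac{3h}2\big)w>0.\tag{19}$$
If $i''\in Z$, then $\theta''_i=1$ and $\ell_i\ge-2hw_i$. Otherwise $\ell_i>-hw_i$. In both situations
$$\bar\ell_i\ge-\tfrac54hw_i\ge-2h\bar w_i.$$
It remains to prove $\bar\ell\le y^*\le\bar u$.

Let $\bar z=(\bar u,-\bar\ell)=z-hW(\theta-\frac14\mathbf 1)$. Define its defect *with the old signs* by
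$$\tilde\lambda=\bar z-Q\bar z-(\sigma c,-\sigma c).$$
By (12) and the definitions of $K$ and $r$,
$$\tilde\lambda=r-h(I-Q)W\theta=g+\pi,\tag{20}$$
where
$$g=r-K\theta,\qquad\pi=h(I-\Gamma)QW\theta,\qquad0\le\pi\le h(I-\Gamma)(d,d).\tag{21}$$

Put $\eta=(y^*,-y^*)-\bar z$. We must show $\eta\le0$. Since $Sy^*+c=x^*$,
$$\eta-Q\eta=(y^*-\sigma x^*,\ \sigma x^*-y^*)-\tilde\lambda.\tag{22}$$

Let $j$ be an index with $\eta_j>0$. The old bounds are valid, so the $j$th bound has been tightened, that is, $\theta_j>1/4$. Also $j\notin Z$, because $i''\in Z$ implies $\bar\ell_i\le-hw_i/4<y_i^*$. From (5) and (20) we get
$$\tilde\lambda_j\ge g_j\ge0.$$
There are three cases.

*Case 1: $j=i''$.* Since $\sigma_ix_i^*\le y_i^*$, Equation (22) gives $\eta_j\le(Q\eta)_j$.

*Case 2: $j=i'$ and $i\notin E$.* By (10),
$$|x_i^*|>\bar u_i\ge u_i-hw_i\ge q_i\ge-\sigma_ix_i^*.$$
Hence $y_i^*=\sigma_ix_i^*$, and (22) again gives $\eta_j\le(Q\eta)_j$.

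*Case 3: $j=i'$ and $i\in E$.* Here $\gamma_i'=0$, so $g_j\ge0$ means $h\theta_jw_i\le r_j$. Therefore
$$\bar u_i\ge u_i+\tfrac h4w_i-r_j=p_i+\tfrac h4d_i\ge y_i^*.$$
This contradicts $\eta_j>0$, so this case does not occur.

Since $Q\ge0$, the three cases give $\eta_+\le Q\eta_+$. As $(I-Q)^{-1}\ge0$, we conclude that $\eta_+=0$.

**Step 3: $\bar\Phi\le\frac56\Phi$.**

We first bound $\pi$. By (11),
$$(1-\gamma_i'')d_i=(d_i-w_i)_+\le\mu_i.$$
For $i\in E$, condition (8) gives
$$\lambda_i''=-\ell_i-q_i<-2\ell_i-(1-h)w_i\le-(1-5h)w_i.$$
In this case $\mu_i\ge\frac{27}{32}w_i$, and so $d_i\le w_i+\mu_i\le3\mu_i$. It follows from (21) that
$$\pi'+\pi''\le4h\mu.\tag{23}$$

Next we account for the change of signs. The two halves of $\tilde\lambda$, and those of the new defect $\bar\lambda$, are respectively
$$\tfrac12(\bar w-\bar d)\pm(\bar y-\sigma\bar x)\qquad\text{and}\qquad\tfrac12(\bar w-\bar d)\pm(\bar y-|\bar x|).$$
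By (8), $\bar y\ge0$. Hence $\big|\bar y-|\bar x|\big|\le|\bar y-\sigma\bar x|$. For fixed $a$, the function $(a+t)_++(a-t)_+$ is nondecreasing in $|t|$. Therefore
$$\bar m\le\tilde\lambda'_++\tilde\lambda''_+.$$

By (11),
$$r'_++r''_+\le m+\tfrac h2(w-d)_+\le\big(1+\tfrac h2\big)m.$$
Let $\tau=\max(\theta',\theta'')$. Combining (5), (19), (20) and (23), we find
$$\bar m_i\le\big(1+\tfrac h2\big)\tau_im_i+4h\mu_i,\qquad\bar w_i\le\big(1+\tfrac h2-h\tau_i\big)w_i.$$
Since $h=1/32$, the function $t(1+\frac h2-ht)^{31}$ is increasing on $[0,1]$. Thus
$$\bar m\,\bar w^{31}\le\frac{65}{64}\Big(\frac{63}{64}\Big)^{31}m\,w^{31}+\frac18\Big(\frac{65}{64}\Big)^{31}\mu\,w^{31}\le0.624\,m\,w^{31}+0.203\,\mu\,w^{31}.$$
Apply $G$ and use (16). This gives $\bar\Phi\le0.827\,\Phi\le\frac56\Phi$.

**Step 4: Proof of (i).**

By Steps 1–3 and (16), the width after $k$ updates satisfies $w^{32}\le208\,(5/6)^k\mathbf 1$. We have $208^{1/32}<2$ and $(5/6)^{1/32}<0.995$. Hence (10) gives
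$$|x^{(k)}-x^*|\le\tfrac12Pw\le0.995^k\mathbf 1.$$
Undoing the scaling yields (15).

**Step 5: Proof of (ii).**

The vectors $v$, $S\mathbf 1$, $P\mathbf 1$ and $\psi$ require one system of order $n$ each.

Put $\mathcal A=[A,\langle A\rangle]$ and $\mathcal B=[B,|B|]$. Then $\mathcal A$ is a $Z$-matrix with $2\operatorname{nnz}(A)$ nonzero entries, and $\mathcal B\ge0$ has $2\operatorname{nnz}(B)$ nonzero entries. Moreover,
$$(\mathcal A-\mathcal B)\mathbf 1=(f,f)>0,\qquad Q=\Pi\mathcal A^{-1}\mathcal B.$$
In particular, $\mathcal A$ is an $M$-matrix. Part (a) of the method requires the single system
$$\mathcal A\big(\tfrac12d+x,\ \tfrac12d-x\big)=\mathcal Bz+(b,-b).$$

Consider one of the six systems (4) in part (c), and put $\delta=W\xi$. The system is equivalent to $\delta=TQ\delta+t$ with $T$ diagonal. Here $T_{jj}=t_j=0$ for $j\in F$, and
$$T_{jj}=\frac{h\Gamma_{jj}}{h+\Delta_{jj}/W_{jj}},\qquad t_j=\frac{s_j}{h+\Delta_{jj}/W_{jj}}\qquad(j\notin F).$$
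Its solution is $\delta=T\Pi\zeta+t$, where
$$(\mathcal A-\mathcal BT\Pi)\zeta=\mathcal Bt.\tag{24}$$

The matrix in (24) is a $Z$-matrix with the stated number of nonzero entries. Since $0\le T\le I$, it maps $\mathbf 1$ to a vector that is at least $(f,f)$. It is therefore an $M$-matrix. Finally, $Q\delta=\Pi\zeta$, so the product $K\xi$ needed to update $s$ requires no further solve.

The total number of systems is $4+(k+1)+6k=7k+5$. □

**Corollary 1.** *Under the assumptions of Theorem 1, let $v=(\langle A\rangle-|B|)^{-1}f$.*

*(i) For $0<\varepsilon<1$, at most $7\lceil200\ln(1/\varepsilon)\rceil+5$ linear systems give a vector $x$ with $|x-x^*|\le\varepsilon v$.*

*(ii) Suppose that $0.995^kv_i<|x_i^*|$ for every $i$ with $x_i^*\ne0$, and let $\sigma$ be the sign vector of $x^{(k)}$. Then $x^*$ is the unique solution of $(A-B\operatorname{diag}(\sigma))x=b$.*

**Proof.** Part (i) follows from $\ln0.995<-1/200$. In (ii), estimate (15) gives $\sigma x^*=|x^*|$. The matrix is nonsingular because, in the scaled variables, $\|S\operatorname{diag}(\sigma)\|_\infty<1$. □

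**Remark 1.** We compare Theorem 1 with earlier results and indicate the origin of its ingredients.

(i) The hypothesis on $A$ and $B$ is exactly that of Theorem 1 in [6]. That theorem establishes convergence of (2) through a majorizing matrix, whose spectral radius can be arbitrarily close to one. Estimate (15) is uniform over the class. The price is that a step solves sparse systems rather than one triangular system.

(ii) If $A$ is nonsingular and only the condition $\rho(|A^{-1}B|)<1$ of [7] holds, Theorem 1 applies to the data $(I,A^{-1}B,A^{-1}b)$. The rate is unchanged, but the systems then have the sparsity of $A^{-1}B$.

(iii) Two-sided enclosures and their inflation are standard in interval analysis [15,17], where inflation is mainly used for verification. Here it has a different purpose. Formula (14) first relaxes each bound by $hw/4$. A bound with $\theta_j\le1/4$ therefore remains valid whatever its defect, so the inner problem needs only a fixed accuracy. Individual widths may grow in a step, but $\Phi$ always contracts. The large exponent in $\Phi$ makes the gain from shrinking widths outweigh the term (23).

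## 4. Examples

The following examples are analytic. No numerical experiments are reported.

**Example 1.** Let $n\ge2$, $A=2I$, $B=\operatorname{tridiag}(1,0,1)$ and $b=(1,0,\dots,0,1)^T$. Then $\rho=\cos(\pi/(n+1))<1$ and $x^*=\mathbf 1$.

Start (2) from zero, with any $\alpha$, $\beta$ and diagonal $\Omega$ for which it is defined. By induction, $x_i^{(k)}=0$ for $k<i\le n-k$. Hence
$$\|x^{(k)}-x^*\|_\infty\ge1\qquad\text{for all }k<n/2.$$
The same induction applies to the Picard iteration. It also applies to the generalized Newton iteration
$$\big(A-B\operatorname{diag}(\operatorname{sign}x^{(k)})\big)x^{(k+1)}=b$$
with the usual convention $\operatorname{sign}0=0$.

For $f=b+8(n+1)^{-2}\mathbf 1$ we have $v\le2\cdot\mathbf 1$. Method 1 therefore satisfies $\|x^{(k)}-x^*\|_\infty\le2\cdot0.995^k$ for every $n$.

**Example 2.** Consider the LCP
$$z\ge0,\qquad\mathcal Mz+a\ge0,\qquad z^T(\mathcal Mz+a)=0,$$
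where $\mathcal M$ is an $H_+$-matrix with diagonal part $D$. The substitution $z=|x|+x$, $\mathcal Mz+a=D(|x|-x)$ of [4] gives (1) with
$$A=D+\mathcal M,\qquad B=D-\mathcal M,\qquad b=-a.$$
Here $\langle A\rangle-|B|=2\langle\mathcal M\rangle$, so (3) holds. For any positive $f\ge|a|$, the vectors $z^{(k)}=|x^{(k)}|+x^{(k)}$ satisfy
$$|z^{(k)}-z^*|\le0.995^k\langle\mathcal M\rangle^{-1}f.$$

For instance, let $\mathcal M$ be the five-point discretization of the negative Dirichlet Laplacian on the unit square, and let $|a|\le\mathbf 1$. Then $\mathcal M^{-1}\mathbf 1\le\frac18\mathbf 1$, so with $f=\mathbf 1$ the error is at most $0.995^k/8$ on every mesh. By contrast, the iteration counts of the primal-dual active set method for obstacle problems can grow under mesh refinement [18].

**Example 3.** The class (3) also contains equations whose usual LCP formulation does not have an $H_+$-matrix. Take
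$$A=5I,\qquad B=\begin{pmatrix}2&-2\\2&2\end{pmatrix}.$$
Then $\rho=4/5$, and Theorem 1 applies. The LCP in the variables $x_+$ and $x_-$ has the matrix
$$(A-B)^{-1}(A+B)=\frac1{13}\begin{pmatrix}17&-20\\20&17\end{pmatrix},$$
whose comparison matrix has a negative determinant.

## 5. Concluding Remarks

Every GAVE satisfying (3) can be solved to accuracy $\varepsilon$, relative to the a priori bound $(\langle A\rangle-|B|)^{-1}f$, by $O(\log(1/\varepsilon))$ sparse linear systems, with an absolute constant. Example 1 shows that no choice of $\alpha$, $\beta$ and diagonal $\Omega$ gives the NAOR method this property.

The result has three limitations.

- It does not explain the particular iteration counts in [6], whose test problems have $\rho>1$.
- The factor $0.995$ comes from constants chosen for a short proof, and we make no claim about practical speed.
- The linear systems are assumed to be solved exactly. Systems of type (24) admit fast approximate solvers [19], but we have not analyzed inexact solves or rounding errors.

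The best uniform factor per linear solve on the class (3) remains to be determined.
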